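\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
\textbf{A Short Proof of the Entry CLTs for Powers of Wigner Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $A=\frac{1}{\sqrt n}(a_{ij})_{1\le i,j\le n}$ be real symmetric, with $(a_{ij})_{i\le j}$ i.i.d.\ of mean $0$, variance $1$ and bounded moment of order $4+\epsilon$, where $0<\epsilon\le1$. This paper gives a short, self-contained proof that for $p=O(n^{\epsilon/50})$, the entries of $A^p$ are asymptotically normal when $p$ is even or tends to infinity. One degenerate case is excluded: the diagonal of $A^2$ when $\E[a_{11}^4]$ is not bounded away from $1$. Diaconu stated such a theorem for symmetric laws with $8+\epsilon_0$ moments and $p=n^{o(1)}$. That statement needs corrections to the diagonal variance, to the centering, and for bounded odd exponents, and these are made here. The proof expands the Schur complement formula as a power series, which turns each entry into a quadratic form up to a negligible error. Its combinatorial input is one crude count of single closed walks.
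\end{abstract}

\section{Introduction}

A real Wigner matrix is a symmetric matrix $A=\frac1{\sqrt n}(a_{ij})_{1\le i,j\le n}$ whose entries $(a_{ij})_{i\le j}$ are i.i.d., centered and of variance one. Sinai and Soshnikov~\cite{SS} proved that for symmetric subgaussian entries, $\tr(A^p)$ has Gaussian fluctuations even when $p$ grows with $n$, as long as $p=o(n^{1/2})$. The corresponding question for a single entry of $A^p$, or of another function of $A$, has been studied mainly by $(i)$ analytic methods and $(ii)$ the method of moments.

Within $(i)$, Lytova and Pastur treated Gaussian ensembles in \cite{LP1} and general Wigner matrices in \cite{LP2}. Pizzo, Renfrew and Soshnikov~\cite{PRS} found the limiting law of $f(A)_{ij}$ for a fixed $C^4$ function $f$ under a fourth moment assumption (see also \cite{ORS}). They express resolvent entries as quadratic forms by the Schur complement formula, and pass to $f$ through resolvent estimates and the Helffer--Sj\"ostrand calculus. Erd\H{o}s and Schr\"oder~\cite{ES} reached functions of bounded variation, with error bounds, by using the local semicircle law and assuming all moments finite.

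Within $(ii)$, Duy~\cite{Duy} handled the diagonal entries of fixed powers. Diaconu~\cite[Theorem 1]{D} allowed $p=n^{o(1)}$ and considered all entries. Her argument estimates every moment of an entry. This requires inductions over tuples of overlapping paths (Lemmas 2--4 there), a trace estimate from earlier work, and asymptotics for several Catalan sums.

The present paper proves that theorem, in corrected form, using only first and second moment estimates and a CLT for quadratic forms. The reduction to quadratic forms is the idea of \cite{PRS}, which is the closest earlier work. The difference is that the reduction is carried out on the coefficients of a formal power series. The generating function of the Catalan numbers converges at its radius of convergence, and so one geometric series bounds all nonlinear terms, even when $p$ grows. No resolvent estimate, functional calculus or local law is needed, and no random matrix estimate is quoted.

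The auxiliary tools are classical, and short proofs are included. Lemma~\ref{walks} is a version of the encoding of F\"uredi and Koml\'os~\cite{FK}, with ambiguous steps controlled in the spirit of Bai and Yin~\cite{BY}. Joining two walks to bound a variance comes from \cite{SS}. Lemma~\ref{quad} is a CLT of the type found in \cite{Whittle,Rotar,dJ}, proved by Lindeberg's replacement method. The use of Chebyshev polynomials to compute the variances is also known; see \cite[Remark 2.6]{CES}.

\section{Main Results}

Let $C_k=\frac1{k+1}\binom{2k}{k}$ be the Catalan numbers, let $\chi$ denote an indicator, and write
\[
\tau(f)=\frac1{2\pi}\int_{-2}^2f(x)\sqrt{4-x^2}\,dx,\qquad m_k=\tau(x^k)=C_{k/2}\chi_{2|k}.
\]
Fix $\epsilon\in(0,1]$ and $K<\infty$. Throughout, $A$ is a real Wigner matrix whose entry law may depend on $n$ and satisfies
\begin{equation}\label{W}\tag{W}
\E[a_{11}]=0,\qquad \E[a_{11}^2]=1,\qquad \E[|a_{11}|^{4+\epsilon}]\le K.
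\end{equation}

\begin{theorem}\label{main}
Assume \eqref{W}. Let $p=p(n)\in\mathbb N$ satisfy $p=O(n^{\epsilon/50})$, let $i\ne j$, and set
\[
V(p,x)=2(C_{2p}-C_p^2)+(x-3)(C_{p+1}-C_p)^2 .
\]
Then $\lim_{p\to\infty}V(p,x)/C_{2p-1}=8$ for every $x$, and the following hold as $n\to\infty$.

$(a)$ If $p\ge2$, or if $\liminf\E[a_{11}^4]>1$, then
\[
\sqrt{\frac{n}{V(p,\E[a_{11}^4])}}\,\big((A^{2p})_{ii}-C_p\big)\Rightarrow N(0,1).
\]

$(b)$ If no odd number occurs infinitely often in the sequence $p(n)$, then
\[
\sqrt{\frac{n}{C_p-C_{p/2}^2\chi_{2|p}}}\,(A^{p})_{ij}\Rightarrow N(0,1).
\]

$(c)$ If $a_{11}$ is symmetric with bounded moment of order $8+\epsilon_0$, $\epsilon_0>0$, then the centering $C_p$ in $(a)$ can be replaced by $\frac1n\E[\tr(A_s^{2p})]$, where $A_s=\frac1{\sqrt n}(a_{kl}\chi_{|a_{kl}|\le n^\gamma})$ and $\gamma\in[\frac2{8+\epsilon_0},\frac14]$ is fixed. If $a_{11}$ is subgaussian uniformly in $n$, then it can be replaced by $\frac1n\E[\tr(A^{2p})]$.
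\end{theorem}

Theorem 1 of \cite{D} assumes a symmetric law, a bounded moment of order $8+\epsilon_0$, and $p=n^{o(1)}$. These imply \eqref{W} and $p=O(n^{\epsilon/50})$ with $\epsilon=1$. Its conclusions cannot hold exactly as printed, and Theorem~\ref{main} differs from them in three respects.

\emph{Variance.} The constant $c(q,x)$ of \cite{D} is derived there as the diagonal variance for $A^q$, and formula (3.17) there gives $c(2,x)=2(x-1)$. However, $(A^2)_{11}=\frac1n\sum_ka_{1k}^2$, so the classical CLT forces the value $x-1=V(1,x)$. Thus $V$ replaces $c$, and the limit $8$ replaces (2.1) of \cite{D}. For fixed $p$, $V$ agrees with \cite[Theorem 2.3]{PRS}. For a fixed law, the proviso in $(a)$ excludes only $p=1$ with $a_{11}=\pm1$, in which case $(A^2)_{ii}$ is constant.

\emph{Centering.} The printed centering $\frac1n\E[\tr(A^{2p})]$ is at least $n^{-p}\E[a_{11}^{2p}]$, which can be infinite once $2p>8+\epsilon_0$. The proof in \cite{D} works with $\frac1n\E[\tr(A_s^{2p})]$ instead (see (3.6) there), and this is covered by $(c)$.

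\emph{Odd exponents.} Part $(b)$ is printed without a proviso, but for $p=1$ its left side is $a_{ij}$. Subsection~\ref{entries} shows that for a fixed law and a fixed odd $p$, the limit is normal only if $a_{11}$ is.

\medskip
Diagonal and off-diagonal entries are treated together, through the joint law of a corner of $A^p$. Write $[M]_r$ for the upper left $r\times r$ block of a matrix $M$, and let
\[
\alpha_p=C_p-m_p^2-m_{p+1}^2,\qquad \beta_p=m_{p+2}-m_p .
\]

\begin{theorem}\label{block}
Assume \eqref{W} and $p=O(n^{\epsilon/50})$. Fix $r\in\mathbb N$ and let $W=(a_{ij})_{1\le i,j\le r}$. Let $G$ be a symmetric $r\times r$ matrix, independent of $W$, whose entries $(G_{ij})_{i\le j}$ are independent centered Gaussians with
\[
\Var(G_{ii})=2\alpha_p+(\E[a_{11}^4]-3)\beta_p^2,\qquad \Var(G_{ij})=\alpha_p\quad(i<j).
\]
Set $Y=\sqrt{n/C_p}\,([A^p]_r-m_pI)$ and $Z=(m_{p+1}W+G)/\sqrt{C_p}$. Then for every bounded sequence $\Theta=\Theta(n)$ of deterministic real symmetric $r\times r$ matrices,
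\begin{equation}\label{cf}
\E[e^{\ii\tr(\Theta Y)}]-\E[e^{\ii\tr(\Theta Z)}]\to0 .
\end{equation}
In particular, if $p\to\infty$, then $(Y_{ij})_{i\le j}$ converge jointly to independent centered Gaussians, of variance $2$ on the diagonal and $1$ off it.
\end{theorem}

The last assertion includes the diagonal entries of odd powers, with no need for the moment growth condition (2.2) of \cite{D}. The statements of \cite{D} on the law of the whole matrix, on eigenvectors and on Wishart matrices are not addressed here.

Section~\ref{proofs} proves both theorems, and the Appendix evaluates two semicircle integrals.

\section{Entry CLTs}\label{proofs}

From now on $p=O(n^{\epsilon/50})$ and $n$ is large; in particular, $p^9=o(\sqrt n)$. Implied constants do not depend on $n$, on $p$, or on running indices. The notation $O_P(x_n)$ stands for $x_n$ times a quantity bounded in probability, and $\|\cdot\|$ is the operator norm. Put
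\[
\delta=\epsilon/12,\qquad b=n^{1/2-\delta}.
\]
Until the truncation is removed in subsection~\ref{corners}, assume also that
\begin{equation}\label{bounded}
|a_{11}|\le2b .
\end{equation}
Three standard facts about the Catalan numbers will be used. With $m=m(t)=\sum_{k\ge0}m_kt^k$,
\begin{equation}\label{catalan}
m=1+t^2m^2,\qquad \sum_{k\ge0}m_k2^{-k}=2,\qquad C_k\sim\frac{4^k}{\sqrt\pi\,k^{3/2}} .
\end{equation}
The last one gives
\begin{equation}\label{sizes}
2^p=O(p\sqrt{C_p}),\qquad m_p+m_{p+1}+m_{p+2}=O(p^{-3/4}\sqrt{C_p}).
\end{equation}
The argument has the following parts:
\begin{itemize}
\item \ref{closed} bounds traces and diagonals of polynomials in a minor of $A$;
\item \ref{linear} reduces $[A^p]_r$ to quadratic forms;
\item \ref{forms} proves a CLT for such forms;
\item \ref{corners} and \ref{entries} deduce Theorems~\ref{block} and~\ref{main}.
\end{itemize}

\subsection{Closed Walks}\label{closed}

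For a closed walk $w=(i_0,i_1,\dots,i_k=i_0)$ on $\{1,\dots,n\}$, let $a_w=a_{i_0i_1}\cdots a_{i_{k-1}i_k}$. Edges are undirected, and loops are allowed. Call $w$ \emph{admissible} if each of its edges is traversed at least twice; otherwise $\E[a_w]=0$. The \emph{shape} of $w$ is obtained by relabeling its vertices $1,2,\dots$ in order of first appearance.

Let $w$ be admissible, with $v$ distinct vertices. The $v-1$ steps that reach a new vertex are called \emph{opening}; their edges form a spanning tree. The second traversals of these edges are called \emph{closing}. The other steps are \emph{extra}, and their number
\[
d=k-2(v-1)
\]
is the \emph{defect} of $w$. An edge outside the tree accounts for at least two extra steps. Hence a walk with $d\le1$ stays on the tree and has even length, which forces $d=0$.

\begin{lemma}\label{walks}
Let $S_k=n^{-k/2}\sum_w\E[|a_w|]$, the sum being over admissible walks of length $k$ and nonzero defect. Then $S_k=O(k^82^k)$ for $1\le k\le8p$.
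\end{lemma}

\begin{proof}
Fix $d\ge2$. A tree edge is \emph{open} between its opening and closing steps. A closing step is \emph{ambiguous} if it leaves a vertex incident with at least two open edges.

There are at most $d$ ambiguous steps. To see this, at any time let $D(u)$ be the number of open edges at the vertex $u$, plus one if the walk is currently at $u$. Consider
\[
\Phi=\sum_u\max(D(u)-2,0),
\]
which is nonnegative and starts at $0$. An opening step $u\to u'$ preserves $D(u)$ and makes $D(u')=2$, so it preserves $\Phi$. An extra step changes no open edge, so it raises $\Phi$ by at most $1$. A closing step $u\to u'$ lowers $D(u)$ by $2$ and preserves $D(u')$. It therefore never raises $\Phi$, and it lowers $\Phi$ if it is ambiguous, since then $D(u)\ge3$ beforehand. The claim follows.

A shape is determined by the set of times of its opening steps, together with the times and destinations of its extra and ambiguous steps. Indeed, an opening step goes to the next unused label, and every step not recorded follows the only open edge at the current vertex. The list of (time, destination) pairs can be padded by repetition to length $2d$. So there are at most $2^kk^{4d}$ shapes of defect $d$, each shared by at most $n^v=n^{1+(k-d)/2}$ walks.

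The edge multiplicities $k_e\ge2$ satisfy $\sum_e(k_e-2)\le d$, because there are at least $v-1$ edges. Apply Jensen's inequality to the probability measure $a_{11}^2\,d\mathbb P$, and note that $\E[|a_{11}|^{d+2}]\ge1$. This gives
\begin{equation}\label{weight}
\E[|a_w|]=\prod_e\E[|a_{11}|^{k_e}]\le\prod_e\E[|a_{11}|^{d+2}]^{(k_e-2)/d}\le\E[|a_{11}|^{d+2}]=O((2b)^{d-2}).
\end{equation}
Consequently $S_k=O\big(2^kk^8\sum_{d\ge2}(2k^4n^{-\delta})^{d-2}\big)$. The series is bounded because $p^4=o(n^\delta)$.
\end{proof}

For a polynomial $f=\sum_kf_kx^k$, let $|f|_*=\sum_k|f_k|2^k$. Then $|fg|_*\le|f|_*|g|_*$ and $|\tau(f)|\le|f|_*$.

\begin{lemma}\label{traces}
Fix $r\ge0$, and let $B$ be $A$ with its first $r$ rows and columns deleted. For every real polynomial $f$ of degree at most $4p$,
\[
\E\big[|\tr f(B)-n\tau(f)|\big]=O(p^8|f|_*),\qquad
\E\Big[\sum_l\big(f(B)_{ll}-\tau(f)\big)^2\Big]=O(p^8|f|_*^2).
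\]
\end{lemma}

\begin{proof}
By the triangle inequality, it suffices to take $f=x^k$, and the case $k=0$ is clear. A walk of defect $0$ traverses each edge of a tree exactly twice, so $\E[a_w]=1$. Recording the distance to the starting vertex is the usual bijection between the shapes of such walks and Dyck paths. There are thus $m_k$ such shapes of length $k$, and $m_k^2$ of length $2k$ that are back at the start at time $k$. A shape with $v$ vertices has $n^v(1+O(v^2/n))$ labelings by indices of $B$. Lemma~\ref{walks} bounds the remaining walks, so
\[
\E[\tr(B^k)]=nm_k+O(k^82^k),\qquad \E\Big[\sum_l(B^k)_{ll}^2\Big]=nm_k^2+O(k^84^k).
\]
Expanding the square now gives the second claim.

For the first claim, it remains to bound $\Var(\tr(B^k))=n^{-k}\sum_{w,w'}\Cov(a_w,a_{w'})$. A pair contributes only if $w$ and $w'$ share an edge and together traverse each of their edges at least twice. Shift both walks cyclically to start at a common vertex, and concatenate them. The result $w''$ is admissible of length $2k$, and it arises from at most $k^2$ pairs. Its defect is nonzero: otherwise $w$ and $w'$ would be closed walks on a tree, and each would traverse the shared edge at least twice. Moreover, $|\Cov(a_w,a_{w'})|\le2\E[|a_{w''}|]$, since $\E[|a_{11}|^j]\,\E[|a_{11}|^l]\le\E[|a_{11}|^{j+l}]$. Hence $\Var(\tr(B^k))\le2k^2S_{2k}=O(k^{10}4^k)$.
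\end{proof}

\subsection{Linearization}\label{linear}

Fix $r\ge1$, and split $A$ into independent blocks $W,X,B$:
\[
A=\begin{pmatrix}W/\sqrt n&X^T/\sqrt n\\ X/\sqrt n&B\end{pmatrix}.
\]
The fluctuations of $[A^p]_r$ are governed by the polynomial $h(x)=\sum_{k=0}^{p-2}m_{p-k}x^k$. It satisfies
\begin{equation}\label{hfacts}
|h|_*\le2^p,\qquad \tau(h)=\beta_p,\qquad \tau(h^2)=\alpha_p .
\end{equation}
The inequality follows from \eqref{catalan}, and the two identities are checked in the Appendix.

\begin{lemma}\label{lin}
One has
\[
\sqrt n\,([A^p]_r-m_pI)=m_{p+1}W+\frac{X^Th(B)X-\tr(h(B))I}{\sqrt n}+O_P\Big(\frac{2^pp^8}{\sqrt n}\Big).
\]
\end{lemma}

\begin{proof}
Work with formal power series in $t$ whose coefficients are $r\times r$ matrices, and let
\[
\Delta=\frac{t}{\sqrt n}W+\sum_{k\ge0}t^{k+2}\Big(\frac1nX^TB^kX-m_kI\Big).
\]
The Schur complement formula for $I-tA$ and the relation $1-t^2m=1/m$ yield
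\begin{equation}\label{schur}
\sum_{k\ge0}t^k[A^k]_r=\Big(I-\frac t{\sqrt n}W-\frac{t^2}nX^T(I-tB)^{-1}X\Big)^{-1}
=\Big(\frac1mI-\Delta\Big)^{-1}=\sum_{l\ge0}m^{l+1}\Delta^l .
\end{equation}
Compare coefficients of $t^p$. The term $l=0$ gives $m_pI$. Since $m^2=\sum_{k\ge0}m_{k+2}t^k$, the term $l=1$ gives
\[
\frac{m_{p+1}}{\sqrt n}W+\frac1nX^Th(B)X-\tau(h)I .
\]
By Lemma~\ref{traces}, replacing $\tau(h)$ by $\frac1n\tr(h(B))$ costs $O_P(2^pp^8/n)$.

For the terms $l\ge2$, use the submultiplicative seminorm
\[
\mathcal N\Big(\sum_kF_kt^k\Big)=\sum_{k\le p}2^{-k}\|F_k\| .
\]
By \eqref{catalan}, $\mathcal N(mI)\le2$, whatever the value of $p$. Given $B$, the $(i,j)$ entry of $X^TB^kX$ has mean $\chi_{i=j}\tr(B^k)$ and variance $O(\tr(B^{2k}))$. So for $k\le p$, Lemma~\ref{traces} gives
\[
\E\Big[\Big\|\frac1nX^TB^kX-m_kI\Big\|\Big]=O\Big(\frac{2^k}{\sqrt n}+\frac{2^kp^8}{n}\Big)=O\Big(\frac{2^k}{\sqrt n}\Big),
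\]
and therefore $\mathcal N(\Delta)=O_P(p/\sqrt n)$. With probability tending to one, $\mathcal N(\Delta)\le\frac14$. On this event, the terms $l\ge2$ contribute to the coefficient of $t^p$ a matrix of norm at most
\[
2^p\sum_{l\ge2}2^{l+1}\mathcal N(\Delta)^l\le16\cdot2^p\,\mathcal N(\Delta)^2=O_P(2^pp^2/n).\qedhere
\]
\end{proof}

\subsection{Quadratic Forms}\label{forms}

\begin{lemma}\label{quad}
Let $\xi\in\mathbb R^N$ have i.i.d.\ coordinates whose law satisfies \eqref{W}. Let $M$ be a deterministic real symmetric matrix with $\tr(M^2)\le L$, and put $\sigma^2(M)=2\tr(M^2)+(\E[\xi_1^4]-3)\sum_lM_{ll}^2$. Then
\[
\E\big[e^{\ii(\xi^TM\xi-\tr M)}\big]=e^{-\sigma^2(M)/2}+O(\|M\|^{\epsilon/2}),
\]
with an implied constant depending only on $K$ and $L$.
\end{lemma}

\begin{proof}
With $\eta_l=\xi_l^2-1$,
\[
\xi^TM\xi-\tr M=\sum_{k\ne l}M_{kl}\xi_k\xi_l+\sum_lM_{ll}\eta_l .
\]
Replace the pairs $(\xi_l,\eta_l)$, one at a time, by independent centered Gaussian pairs $(g_l,g_l')$ with the same covariance matrix. Just before the $l$th replacement, the sum equals $R+2T\xi_l+M_{ll}\eta_l$, where $(R,T)$ is independent of both versions of the $l$th pair. Here $T=\sum_{k<l}M_{kl}g_k+\sum_{k>l}M_{kl}\xi_k$, so $\E[T^4]=O(\rho_l^4)$, where $\rho_l^2=\sum_kM_{kl}^2\le\|M\|^2$.

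Let $q=2+\epsilon/2$. Then $|e^{\ii y}-1-\ii y+y^2/2|\le|y|^q$ for real $y$, and both pairs have bounded $q$th moments. Their moments of order at most two agree. So the $l$th replacement changes the characteristic function by $O(\E[|T|^q]+|M_{ll}|^q)=O(\rho_l^q)$. The total change is $O(\|M\|^{\epsilon/2}\tr(M^2))$.

The sum has now become $g^TM_0g+\sum_lM_{ll}g_l'$, where $M_0$ is $M$ with its diagonal set to zero. Write each $g_l'$ as a linear combination of $g_l$ and a new independent standard normal, and diagonalize $M_0$. Since $\tr M_0=0$, the sum takes the form $\sum_j(\lambda_j(z_j^2-1)+u_jz_j)$, with independent standard normals $z_j$ and
\[
|\lambda_j|\le2\|M\|,\qquad \sum_j(2\lambda_j^2+u_j^2)=2\tr(M_0^2)+(\E[\xi_1^4]-1)\sum_lM_{ll}^2=\sigma^2(M).
\]
A Gaussian integral gives, for real $\lambda$ and $u$,
\begin{align*}
\E\big[e^{\ii(\lambda(z_1^2-1)+uz_1)}\big]
&=\exp\Big(-\ii\lambda-\frac12\log(1-2\ii\lambda)-\frac{u^2}{2(1-2\ii\lambda)}\Big)\\
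&=\exp\Big(-\lambda^2-\frac{u^2}2+O\big(|\lambda|(\lambda^2+u^2)\big)\Big).
\end{align*}
The product over $j$ is $\exp(-\sigma^2(M)/2+O(\|M\|))$. As $\|M\|\le\sqrt L$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{block}}\label{corners}

\emph{Bounded entries.} Stack the columns of $X$ into one vector $\xi$, and let $M=\Theta\otimes h(B)/\sqrt{nC_p}$. By Lemma~\ref{lin} and \eqref{sizes},
\begin{equation}\label{reduced}
\tr(\Theta Y)=\frac{m_{p+1}}{\sqrt{C_p}}\tr(\Theta W)+(\xi^TM\xi-\tr M)+o_P(1).
\end{equation}
Apply Lemma~\ref{traces} to $h^2$, $h$ and $h^4$. Together with \eqref{hfacts}, and the Cauchy--Schwarz inequality for the second estimate, it gives
\begin{gather*}
\frac1n\tr(h(B)^2)=\alpha_p+O_P\Big(\frac{4^pp^8}n\Big),\qquad
\frac1n\sum_lh(B)_{ll}^2=\beta_p^2+O_P\Big(\frac{4^pp^4}{\sqrt n}\Big),\\
\|h(B)\|^4\le\tr(h(B)^4)=O_P(16^pn).
\end{gather*}
By \eqref{sizes} and $\alpha_p\le C_p$, it follows that $\|M\|=O_P(pn^{-1/4})=o_P(1)$, that $\tr(M^2)\le\tr(\Theta^2)+o_P(1)$, and that
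\[
\sigma^2(M)=\frac{2\alpha_p\tr(\Theta^2)+(\E[a_{11}^4]-3)\beta_p^2\sum_i\Theta_{ii}^2}{C_p}+o_P(1)
=\frac{\Var(\tr(\Theta G))}{C_p}+o_P(1).
\]
The vector $\xi$ is independent of $(W,B)$. Apply Lemma~\ref{quad} to \eqref{reduced} conditionally on $(W,B)$, and take expectations. Bounded convergence gives \eqref{cf}.

\emph{General entries.} Now drop \eqref{bounded}. Let $\mu$ and $\nu^2$ be the mean and variance of $a_{11}\chi_{|a_{11}|\le b}$. Since $b^{4+\epsilon}\ge n^{2+\delta}$ and $b\le\sqrt n$, \eqref{W} implies
\[
\mathbb P\big(\max_{i,j}|a_{ij}|>b\big)\le Kn^{-\delta},\qquad \mu=O(n^{-3/2}),\qquad \nu=1+O(n^{-1}).
\]
The variables $\hat a_{ij}=(a_{ij}\chi_{|a_{ij}|\le b}-\mu)/\nu$ satisfy \eqref{bounded}, and \eqref{W} with $2K$ in place of $K$. So \eqref{cf} holds for the corresponding matrices $\hat A,\hat Y,\hat Z$.

Let $\rho=\max(1,\|\hat A\|)$. Lemma~\ref{traces} with $r=0$ gives $\rho^{4p}\le1+\tr(\hat A^{4p})=O_P(16^pn)$. With probability tending to one, every entry of $A-\nu\hat A$ equals $\mu/\sqrt n$. In that case $\|A-\hat A\|=O(\rho/n)$, and so
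\[
\|A^p-\hat A^p\|\le\rho^p\big((1+O(1/n))^p-1\big)=O_P(p2^pn^{-3/4}).
\]
Thus $Y-\hat Y=O_P(p^2n^{-1/4})=o_P(1)$. Also $W-\hat W=o_P(1)$ and $\E[a_{11}^4]-\E[\hat a_{11}^4]\to0$. By \eqref{sizes}, the characteristic functions of $Z$ and $\hat Z$ at $\Theta$ therefore differ by $o(1)$. This proves \eqref{cf} in general.

If $p\to\infty$, then \eqref{sizes} shows that $\alpha_p/C_p\to1$, while $\beta_p^2/C_p$ and $m_{p+1}^2/C_p$ tend to $0$. This gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{main}}\label{entries}

By permutation invariance, take $i=1$ and $j=2$. Fix $\theta\in\mathbb R$.

\emph{Diagonal entries.} Since $m_{2p+1}=0$,
\[
V(p,x)=2\alpha_{2p}+(x-3)\beta_{2p}^2=2(\alpha_{2p}-\beta_{2p}^2)+(x-1)\beta_{2p}^2 .
\]
By \eqref{sizes}, $V(p,x)/C_{2p}\to2$ as $p\to\infty$, uniformly for bounded $x$. Hence $V(p,x)/C_{2p-1}\to8$. By \eqref{hfacts}, $\alpha_{2p}-\beta_{2p}^2$ is the semicircle variance of a polynomial of degree $2p-2$, so it is positive for $p\ge2$. Finally, $V(1,x)=x-1$. Under the hypothesis of $(a)$, the sequence $\Theta=\theta\sqrt{C_{2p}/V(p,\E[a_{11}^4])}$ is therefore bounded. Apply Theorem~\ref{block} with $r=1$ and exponent $2p$. Then $\Theta Z$ has law $N(0,\theta^2)$, and $(a)$ follows.

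\emph{Off-diagonal entries.} The number $C_p-m_p^2$ is the semicircle variance of $x^p$. It is positive, and it is asymptotic to $C_p$ by \eqref{sizes}. So Theorem~\ref{block} applies with $r=2$, $\Theta_{11}=\Theta_{22}=0$ and $\Theta_{12}=\frac\theta2\sqrt{C_p/(C_p-m_p^2)}$. It shows that the left side of $(b)$ has, up to $o(1)$, the characteristic function of
\[
\omega_pa_{12}+\sqrt{1-\omega_p^2}\,z,\qquad \omega_p=\frac{m_{p+1}}{\sqrt{C_p-m_p^2}},
\]
where $z$ is a standard normal independent of $a_{12}$. Since $\omega_p=0$ for even $p$ and $\omega_p=O(p^{-3/4})$ in general, $(b)$ follows. For a fixed law and a fixed odd $p$, one has $\omega_p>0$, and the displayed variable is normal only if $a_{12}$ is.

\emph{Centering.} By \eqref{sizes}, a change of $O(4^pp^8/n)$ in the centering moves the left side of $(a)$ by $O(p^9/\sqrt n)=o(1)$. In the first case of $(c)$, the entries of $\sqrt nA_s$ are centered and bounded by $n^{1/4}\le b$. Their variance is $\nu_s^2=1+O(n^{-\gamma(6+\epsilon_0)})=1+O(1/n)$. Lemma~\ref{traces}, applied to $A_s/\nu_s$, gives
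\[
\frac1n\E[\tr(A_s^{2p})]=\nu_s^{2p}\big(C_p+O(4^pp^8/n)\big)=C_p+O(4^pp^8/n).
\]
For the second case, note that \eqref{bounded} enters Lemmas~\ref{walks} and~\ref{traces} only through the last bound in \eqref{weight}, for $2\le d\le8p$. A subgaussian law has $\E[|a_{11}|^{d+2}]\le(K'\sqrt d)^{d+2}$ for a constant $K'$, which implies that bound because $\sqrt p=o(b)$. So Lemma~\ref{traces} applies to $A$ itself, and $(c)$ follows. \qed

\section*{Appendix}

It remains to verify the two identities in \eqref{hfacts}. The rescaled Chebyshev polynomials of the second kind are defined by $\sum_{j\ge0}U_j(x)y^j=(1-xy+y^2)^{-1}$. They are orthonormal for $\tau$, and $U_0=1$, $U_1=x$, $U_2=x^2-1$. Substitute $y=tm(t)$. By \eqref{catalan}, $y^2=m-1$, so $1-xy+y^2=m(1-tx)$ and
\[
\frac1{1-tx}=\sum_{j\ge0}my^jU_j(x).
\]
Let $c_j$ be the coefficient of $t^p$ in $my^j$. Taking the coefficient of $t^p$ in this identity, first as it stands and then after multiplying by $y^2=\sum_{k\ge2}m_kt^k$, gives
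\[
x^p=\sum_{j\ge0}c_jU_j(x),\qquad h(x)=\sum_{j\ge0}c_{j+2}U_j(x).
\]
By orthonormality, $c_j=\tau(x^pU_j)$. Thus $c_0=m_p$, $c_1=m_{p+1}$ and $c_2=m_{p+2}-m_p$. It follows that $\tau(h)=c_2=\beta_p$ and $\tau(h^2)=\tau(x^{2p})-c_0^2-c_1^2=\alpha_p$.

\end{document}
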